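# Sensitivity analysis for convex programming using barrier functions on cutting planes

Claude

*Autonomous unpublished manuscript*

Let the feasible set of a convex program be replaced by a polyhedron, and let the derivative of the solution with respect to the cost vector be estimated by differentiating the minimizer of a barrier function. We ask whether the facets and barrier weights can be chosen, independently of the cost vector and with total weight tending to zero, so that the minimizer and the estimate both converge to the true values.

For the logarithmic barrier, $C^3$ data and a solution satisfying Fiacco's regularity conditions, there is a sharp threshold. If some binding constraint is curved in three or more tangent directions, then *every* choice fails at almost every nearby cost vector. If each is curved in a locally constant number of directions, at most two, then regular grids of cuts succeed uniformly. For the inverse barrier the threshold is four. The negative result extends to convex sets with no smoothness. For a linear objective on any convex body in $\mathbb R^n$, the logarithmic estimate can converge to the true sensitivity matrix only where that matrix has rank at most $2n/3$, apart from a null set. The bound $\lfloor 2n/3\rfloor$ is attained.

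## 1. Introduction

The purpose of this paper is to determine how much of the curvature of a convex feasible set can be recovered from a barrier function built on linear constraints.

Fiacco [4] estimated the derivative of a solution with respect to a parameter by differentiating the minimizer of a penalty function. He proved convergence at any solution that satisfies the second order sufficient conditions, linear independence of the binding gradients and strict complementary slackness. We call such a solution *regular*. His last section mentions, as a separate line of work, Zoutendijk's proposal [15] to treat a continuum of constraints by integrating a barrier over them.

Combining the two ideas raises a question. Suppose that a linear function is minimized over a ball, and that the ball is replaced by $m$ tangent half-spaces. The solution of the resulting linear program is piecewise constant in the cost vector. Its exact sensitivity is therefore zero almost everywhere, however large $m$ is. Fiacco's estimate at a barrier parameter $r>0$ is not zero, and its averages over cost vectors tend to the correct values as $m\to\infty$ and $mr\to0$. Can the cuts and the parameter be chosen so that the estimate itself converges?

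For the logarithmic barrier the answer is yes in $\mathbb R^2$ and $\mathbb R^3$, and no from $\mathbb R^4$ on. In general the obstruction is measured by an integer that we call the curvature rank.

Convergence of barrier sensitivities has been studied mainly for a fixed list of constraints; see [8]. The general theorem of Schechtman [10] on limits of derivatives requires a definable family of approximations, which is not available here. Work on refined discretizations concerns solutions, search directions and central paths [11, 12, 13]. The closest antecedent of our threshold, which concerns a barrier integrated against a fixed measure, is discussed in Section 6.

Section 2 proves a necessary condition, valid for arbitrary cuts and weights, and deduces the bound $2n/3$. Section 3 proves a matching sufficient condition for regular problems. Examples, including the semidefinite cone, are treated in Section 4. Computational implications are noted in Section 5.

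## 2. A necessary condition for the convergence of sensitivity estimates

Consider the problem

$$P(\epsilon)\qquad \min_x\ f(x)-\epsilon^Tx,\quad\text{s.t. } x\in K,$$

where $x,\epsilon\in\mathbb R^n$. Throughout, $f$ is convex and $C^2$ on $\mathbb R^n$, the set $K$ is closed and convex with nonempty interior, and

$$\varphi(\epsilon)=\sup_{x\in K}\,[\epsilon^Tx-f(x)]$$

is finite for all $\epsilon$. The last condition holds if $K$ is compact or $f$ is strongly convex.

By Alexandrov's theorem [3, Sections 6.3 and 6.4], the convex function $\varphi$ has a second order expansion at almost every $\epsilon$. Its gradient there is the unique solution $x(\epsilon)$, and its Hessian $H(\epsilon)$ is the *sensitivity matrix* $\mathrm dx/\mathrm d\epsilon$. The distributional Laplacian $\Delta\varphi$ is a positive measure whose absolutely continuous part has density $\operatorname{tr}H$.

Fix $\alpha\ge1$. Put $\beta(s)=-\ln s$ if $\alpha=1$, and $\beta(s)=s^{1-\alpha}/(\alpha-1)$ otherwise. The case $\alpha=2$ is the inverse barrier. For $k=1,2,\dots$ let

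$$W_k(x,\epsilon)=f(x)-\epsilon^Tx+\sum_{i=1}^{m_k}r_{ki}\,\beta(s_{ki}(x)),\qquad s_{ki}(x)=b_{ki}-a_{ki}^Tx,\tag{2.1}$$

where $|a_{ki}|=1$ and $r_{ki}>0$. Let $r_k$ be the mean of the weights $r_{ki}$. We call $\{W_k\}$ a *cutting scheme* on an open set $\Omega$ if

(i) $\liminf_k\min_i s_{ki}(z)\ge0$ for every $z\in K$;

(ii) $m_kr_k\to0$;

(iii) for each $\epsilon\in\Omega$, $W_k(\cdot,\epsilon)$ has a minimizer $x_k(\epsilon)$ at which its Hessian is positive definite, and $x_k\to x$ almost everywhere in $\Omega$.

Condition (i) admits all outer approximations of $K$, as well as inner approximations that converge to $K$. For $\alpha=1$, condition (ii) says that the duality gap tends to zero.

The map $x_k$ is the gradient of the convex function $\varphi_k=-\min_xW_k$. Fiacco's estimate [4, (3.15)] is

$$H_k(\epsilon)=\mathrm dx_k/\mathrm d\epsilon=\{\nabla^2W_k[x_k(\epsilon),\epsilon]\}^{-1}.$$

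Let $N(\epsilon)$ be the normal cone of $K$ at $x(\epsilon)$. It contains $\nu(\epsilon)=\epsilon-\nabla f(x(\epsilon))$. We measure curvature by the variation of $H$ along $N(\epsilon)$.

**Lemma 2.1** (normal derivatives of the sensitivity matrix). *For almost every $\epsilon$ there is a unique linear map $a\mapsto B(\epsilon,a)$ on the span of $N(\epsilon)$ such that*

$$H(\epsilon+a)=H(\epsilon)-B(\epsilon,a)+o(|a|)\tag{2.2}$$

*as $a\to0$ in this span through points where $H(\epsilon+a)$ exists. For $a\in N(\epsilon)$, the matrix $B(\epsilon,a)$ is positive semidefinite.*

**Proof.** We use the following theorem of Caravenna and Daneri [2]. Partition the points of differentiability of a finite convex function on $\mathbb R^n$ according to the value of its gradient. In the disintegration of Lebesgue measure along this partition, almost every conditional measure is equivalent to Lebesgue measure of the appropriate dimension on its class.

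For $\varphi$, the class of $\epsilon$ lies between the convex set $F=\nabla f(x(\epsilon))+N(\epsilon)$ and its relative interior. Since $\varphi$ is affine on $F$, the nonnegative Borel function

$$q_v(\epsilon')=\limsup_{j\to\infty}j^2[\varphi(\epsilon'+v/j)+\varphi(\epsilon'-v/j)-2\varphi(\epsilon')]$$

is convex on $F$. It equals $v^THv$ wherever $H$ exists. By the cited theorem, $H$ exists almost everywhere on almost every $F$. On such an $F$, the function $q_v$ is finite on the relative interior and differentiable along $F$ almost everywhere.

Consider the points that lie on the relative boundary of their $F$, or at which $q_v$ has unequal one-sided derivatives along some line in $F$. They form the projection of a Borel set of pairs (point, direction), hence a measurable set. By the cited theorem this set is null. Taking for $v$ the sums of two coordinate vectors and polarizing gives (2.2). Uniqueness holds because $H$ exists almost everywhere on $F$.

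If $a\in N(\epsilon)$, then $\varphi(\epsilon'+a)-\varphi(\epsilon')\le a^Tx(\epsilon)$ for all $\epsilon'$, with equality at $\epsilon'=\epsilon$. Hence $H(\epsilon+a)\preceq H(\epsilon)$ whenever both exist. Such $a$ are dense in $N(\epsilon)$, and the last assertion follows. ∎

Define the *curvature rank* $d(\epsilon)$ as the least integer $d\ge0$ such that $\nu(\epsilon)$ is a nonnegative combination of vectors $a\in N(\epsilon)$ with $\operatorname{rank}B(\epsilon,a)\le d$. Where $x(\cdot)$ is $C^2$, symmetry of the third derivatives of $\varphi$ gives the formula

$$B(\epsilon,a)=-\nabla_\epsilon^2\,[a^Tx(\epsilon)].\tag{2.3}$$

For small $r>0$, put

$$\kappa_d(r)=\begin{cases}r^{d/(2\alpha)},&d<2\alpha,\\ r\ln(1/r),&d=2\alpha,\\ r,&d>2\alpha.\end{cases}$$

**Theorem 2.1** (necessary condition for arbitrary cuts and weights). *Let $\{W_k\}$ be a cutting scheme on $\Omega$, and let $1\le d\le n$ be an integer. If*

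$$\liminf_k\ m_k\kappa_d(r_k)=0,$$

*then $d(\epsilon)<d$ at almost every $\epsilon\in\Omega$ for which $H_k(\epsilon)\to H(\epsilon)$.*

The idea is as follows. Where the estimate is correct, the slack of a cut of rank at least $d$ grows quadratically in $d$ directions of parameter space. The integral of its multiplier is then at most a constant times $\kappa_d$ of its weight. Such cuts cannot together supply the force $\nu(\epsilon)$.

Two lemmas are needed. We suppress $k$ in $a_i$, $b_i$ and $s_i$, and define the multipliers $u_i(\epsilon)=r_{ki}\,s_i(x_k(\epsilon))^{-\alpha}$. Stationarity reads

$$\sum_iu_i(\epsilon)a_i=\epsilon-\nabla f(x_k(\epsilon)).\tag{2.4}$$

We write $|E|$ for the measure of a set $E$ and $E_\delta$ for its closed $\delta$-neighborhood.

**Lemma 2.2** (bounds and monotonicity of the multipliers). *For a cutting scheme,*

(a) *on each compact subset of $\Omega$, $x_k$ and $\sum_iu_i$ are uniformly bounded for large $k$, and $\sum_iu_is_i(x_k)\to0$ uniformly;*

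(b) *along segments in $\Omega$, $s_i(x_k(\epsilon+ta_i))$ is nonincreasing in $t$ and $u_i(\epsilon+ta_i)$ is nondecreasing.*

**Proof.** Each point of $\Omega$ is interior to the convex hull of finitely many points $\epsilon_j$ at which $x_k$ converges. The inequalities $x_k(\epsilon)^T(\epsilon_j-\epsilon)\le x_k(\epsilon_j)^T(\epsilon_j-\epsilon)$ bound $x_k$ near that point.

Let $z$ be interior to $K$. Applying (i) to the vertices of a small cube about $z$ gives $c>0$ with $s_i(z)\ge c$ for all $i$ and all large $k$. For every $\sigma>0$,

$$\sum u_is_i(x_k)\le\sigma\sum u_i+m_kr_k\sigma^{1-\alpha}.$$

Also, by (2.4),

$$c\sum u_i\le\sum u_is_i(x_k)+[\epsilon-\nabla f(x_k)]^T(x_k-z).$$

Taking $\sigma=c/2$ bounds $\sum u_i$. Letting $k\to\infty$ and then $\sigma\to0$ in the first inequality completes (a). Part (b) follows from $a_i^TH_ka_i\ge0$. ∎

**Lemma 2.3** (linearization on a radius independent of $k$). *Let $E\subset\Omega$ be compact. Suppose that $H$ exists and is continuous on $E$, that $H_k\to H$ uniformly on $E$, and that the singular part of $\Delta\varphi$ vanishes on $E$. Then for each $\theta>0$ there is $\delta>0$ with the following property. For all large $k$ there is a measurable $G\subset E$ with $|E\setminus G|\le\theta$ and*

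$$|x_k(\epsilon+v)-x_k(\epsilon)-H(\epsilon)v|\le\theta|v|\qquad(\epsilon\in G,\ |v|\le\delta).\tag{2.5}$$

**Proof.** Since $x_k\to x$ almost everywhere and locally boundedly, the positive measures $\operatorname{tr}H_k\,\mathrm d\epsilon$ converge weakly to $\Delta\varphi$ on $\Omega$. Their masses on $E$ converge to $\Delta\varphi(E)$. Therefore

$$\limsup_k\int_{E_\delta\setminus E}\operatorname{tr}H_k\le\Delta\varphi(E_\delta\setminus E),$$

and the right side tends to zero with $\delta$. If $\tilde H$ is a continuous extension of $H|_E$, it follows that

$$\lim_{\delta\to0}\limsup_k\int_{E_{2\delta}}\|H_k-\tilde H\|=0.\tag{2.6}$$

Let $\Lambda=\max_E\|H\|$. Choose $c\in(0,1/3)$ and then $\zeta>0$ so that $9\Lambda c+12(2/c)^n\zeta\le\theta$. By (2.6), the continuity of $\tilde H$ and the Hardy–Littlewood maximal inequality, there is $\delta>0$ for which the following holds for large $k$. For all $\epsilon\in E$ outside a set of measure at most $\theta$, the mean of $\|H_k-H(\epsilon)\|$ over every ball about $\epsilon$ of radius at most $2\delta$ is at most $2\zeta$.

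Fix such an $\epsilon$, and let $e(v)$ be the vector inside the norm in (2.5). Integrating along rays shows that the mean of $|e|$ over the ball of radius $\rho\le2\delta$ is at most $2\zeta\rho$.

Suppose that $|v|\le\delta$ and $e(v)\ne0$. Let $z$ range over the ball of radius $c|v|$ about $2c|v|e(v)/|e(v)|$. Then $|z|\le3c|v|$ and $z^Te(v)\ge|z||e(v)|/3$. Monotonicity of $x_k$ gives $z^T[e(v+z)-e(v)]\ge-\Lambda|z|^2$, so

$$|e(v+z)|\ge|e(v)|/3-3\Lambda c|v|.$$

The points $v+z$ fill a fraction $(c/2)^n$ of the ball of radius $2|v|$. The right side is therefore at most $4(2/c)^n\zeta|v|$, which gives (2.5). ∎

**Proof of Theorem 2.1.** Pass to a subsequence with $m_k\kappa_d(r_k)\to0$. Define

$$\kappa(r)=\int_0^1\min\{1,(r/t)^{d/(2\alpha)}\}\,\mathrm dt=r\int_0^{1/r}\min\{1,t^{-d/(2\alpha)}\}\,\mathrm dt.$$

This function is concave, being the perspective of a concave function, and it is $O(\kappa_d(r))$ as $r\to0$. Hence

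$$\sum_i\kappa(r_{ki})\le m_k\kappa(r_k)\to0.\tag{2.7}$$

By the theorems of Lusin and Egorov, the set where $H_k\to H$ is, up to a null set, a countable union of compact sets $E$ that satisfy the hypotheses of Lemma 2.3. It suffices to treat one such $E$. Let $U\ge1$ bound $\sum u_i$ on a compact neighborhood of $E$ in $\Omega$. With $\mathbb S$ the unit sphere, define measures on $E\times\mathbb S$ by

$$\int\chi\,\mathrm d\mu_k=\sum_i\int_E\chi(\epsilon,a_i)u_i(\epsilon)\,\mathrm d\epsilon.$$

Fix $\eta>0$, and fix $\tau>0$ so small that $E_{2\tau}$ lies in that neighborhood. When $\epsilon$ and $\epsilon+\tau a$ are both in $E$, put

$$D_\tau(\epsilon,a)=[H(\epsilon)-H(\epsilon+\tau a)]/\tau.$$

Let $\lambda_d$ denote the $d$th largest eigenvalue. Let $Y_{\tau,\eta}$ be the set of pairs for which either $\epsilon+\tau a\notin E$ or $\lambda_d(D_\tau(\epsilon,a))>\eta$. It is open in $E\times\mathbb S$. We claim that

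$$\limsup_k\mu_k(Y_{\tau,\eta})\le U\,|E_\tau\setminus E|.\tag{2.8}$$

Take $0<\theta\le\eta\tau/24$, and take $\delta$ and $G$ from Lemma 2.3. Decrease $\delta$ so that $\delta\le\tau$ and $H$ varies by at most $\theta$ between points of $E$ at distance at most $\delta$. Put

$$G_i=\{\epsilon\in G:\ \epsilon+\tau a_i\in G,\ \lambda_d(D_\tau(\epsilon,a_i))>\eta\}.$$

*The mass on $G_i$.* On $E_\delta$ consider the averaged slack

$$\psi(\epsilon)=\frac1\tau\int_0^\tau s_i(x_k(\epsilon+ta_i))\,\mathrm dt=b_i-\frac{\varphi_k(\epsilon+\tau a_i)-\varphi_k(\epsilon)}\tau.$$

By Lemma 2.2(b), $0<\psi(\epsilon)\le s_i(x_k(\epsilon))$. For $\epsilon\in G_i$ and $|v|\le\delta$, integrating (2.5) at $\epsilon$ and at $\epsilon+\tau a_i$ gives

$$\left|\psi(\epsilon+v)-\psi(\epsilon)-v^T\nabla\psi(\epsilon)-\tfrac12v^TD_\tau(\epsilon,a_i)v\right|\le\theta|v|^2/\tau.\tag{2.9}$$

Partition $E$ into finitely many Borel cells of diameter at most $\delta$, independently of $k$ and $i$. On the part of $G_i$ in one cell, $D_\tau(\cdot,a_i)$ varies by at most $2\theta/\tau$. There is therefore a single $d$-dimensional subspace $V$ on which $v^TD_\tau v\ge\eta|v|^2/2$ throughout that part. If $\epsilon$ and $\epsilon+v$ both lie in that part and $v\in V$, then (2.9), applied to $v$ and $v/2$, yields

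$$\psi(\epsilon)+\psi(\epsilon+v)\ge2\psi(\epsilon+v/2)+\Big(\frac\eta8-\frac{3\theta}{2\tau}\Big)|v|^2\ge\frac\eta{16}|v|^2.$$

Thus the points of that part with $s_i(x_k(\epsilon))\le\sigma$ meet each translate of $V$ in a set of diameter at most $(32\sigma/\eta)^{1/2}$. By Fubini's theorem,

$$|\{\epsilon\in G_i:s_i(x_k(\epsilon))\le\sigma\}|\le C\min\{1,\sigma^{d/2}\},$$

with $C$ independent of $k$ and $i$. Since $u_i>t$ means $s_i<(r_{ki}/t)^{1/\alpha}$,

$$\int_{G_i}u_i=\int_0^U|\{\epsilon\in G_i:u_i>t\}|\,\mathrm dt\le CU\kappa(r_{ki}).$$

By (2.7), the sum of these integrals tends to zero.

*The remaining mass.* If $(\epsilon,a_i)\in Y_{\tau,\eta}$ and $\epsilon\notin G_i$, then $\epsilon\notin G$ or $\epsilon+\tau a_i\notin G$. The first case has mass at most $U\theta$. In the second case the translation depends on $i$, but $u_i(\epsilon)\le u_i(\epsilon+\tau a_i)$ by Lemma 2.2(b). Changing variables in each term separately bounds this mass by

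$$\sum_i\int_{E_\tau\setminus G}u_i\le U(\theta+|E_\tau\setminus E|).$$

Letting $k\to\infty$ and then $\theta\to0$ proves (2.8).

*Passage to the limit.* Let $\mu$ be a weak limit point of $\{\mu_k\}$. Its first marginal is at most $U$ times Lebesgue measure, so $\mu=\mu_\epsilon(\mathrm da)\,\mathrm d\epsilon$. By (2.4),

$$\int a\,\mu_\epsilon(\mathrm da)=\nu(\epsilon)\quad\text{for almost every }\epsilon\in E.\tag{2.10}$$

For $z\in K$ we have

$$a_i^T(z-x(\epsilon))\le s_i(x_k(\epsilon))-s_i(z)+|x_k(\epsilon)-x(\epsilon)|.$$

The gradient $x(\cdot)$ is continuous on $E$. Conditions (i) and (iii) and Lemma 2.2(a) thus show that the positive part of $a^T(z-x(\epsilon))$ has $\mu$-integral zero. Using a countable dense set of $z$, we find that $a\in N(\epsilon)$ for $\mu$-almost every pair.

Since $Y_{\tau,\eta}$ is open, (2.8) gives $\mu(Y_{\tau,\eta})\le U|E_\tau\setminus E|$. This bound persists as $\eta\downarrow0$. Choose $\tau_j\downarrow0$ with $\sum_j|E_{\tau_j}\setminus E|<\infty$. By the Borel–Cantelli lemma, $\mu$-almost every pair satisfies $\epsilon+\tau_ja\in E$ and $\lambda_d(D_{\tau_j}(\epsilon,a))\le0$ for all large $j$. Lemma 2.1 then gives $\operatorname{rank}B(\epsilon,a)<d$.

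So, for almost every $\epsilon\in E$, the measure $\mu_\epsilon$ is carried by the compact set of unit normals $a$ with $\operatorname{rank}B(\epsilon,a)<d$. By (2.10), $\nu(\epsilon)$ is a nonnegative combination of these normals. Hence $d(\epsilon)<d$. ∎

**Corollary 2.1** (the threshold and the two-thirds law). *Let $j=\lfloor2\alpha\rfloor$. For any cutting scheme, the following hold at almost every $\epsilon$ for which $H_k(\epsilon)\to H(\epsilon)$:*

(a) *$d(\epsilon)\le j$;*

(b) *if $f=0$, then $\operatorname{rank}H(\epsilon)\le j\dim N(\epsilon)$, and hence*

$$\operatorname{rank}H(\epsilon)\le\frac{jn}{j+1}.$$

*For the logarithmic barrier the last bound is $2n/3$.*

**Proof.** Part (a) is trivial if $j\ge n$. Otherwise apply Theorem 2.1 with $d=j+1$, for which $m_k\kappa_d(r_k)=m_kr_k\to0$.

If $f=0$, then $\nu(\epsilon)=\epsilon$ and $H$ is homogeneous of degree $-1$. Hence $B(\epsilon,\epsilon)=H(\epsilon)$. By (a) and Carathéodory's theorem, $\epsilon$ is a sum of at most $\dim N(\epsilon)$ normals $a$ with $\operatorname{rank}B(\epsilon,a)\le j$. Linearity of $B$ gives the first bound. Since $\varphi$ is affine on $\epsilon+N(\epsilon)$, we have $\dim N(\epsilon)\le n-\operatorname{rank}H(\epsilon)$, and the second follows. ∎

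## 3. Recovery of sensitivity information from grids of cuts

We now show that Theorem 2.1 is sharp. We use the following result of Fiacco [4, Theorem 2.1 and Corollary 4.1]. For $C^{j+1}$ data, $j\ge1$, a regular solution and its multipliers continue to $C^j$ functions of the parameter, and the solution remains regular with the same binding constraints. For our perturbation, differentiating the Kuhn–Tucker equations gives

$$H=Z(Z^T\nabla^2L\,Z)^{-1}Z^T,\tag{3.1}$$

where $L$ is the Lagrangian and the columns of $Z$ are a basis of the tangent space of the binding constraints.

The cuts are taken from families satisfying the usual local reduction conditions of semi-infinite programming [5]. Let $x^*\in K$. For $l=1,\dots,p$, let

$$s_l(x,t)=b_l(t)-a_l(t)^Tx$$

have $C^2$ coefficients for $t$ near $0\in\mathbb R^{d_l}$. A family with $d_l=0$ is a single cut. Assume:

(R1) $s_l(\cdot,t)\ge0$ on $K$, $s_l(x^*,0)=0$, and $\nabla_t^2s_l(x^*,0)$ is positive definite.

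On a small cube $T_l$ centered at $0$, and for $x$ near $x^*$, the function $s_l(x,\cdot)$ is then uniformly strongly convex and has an interior minimizer $t_l(x)$. Its minimum value $\gamma_l(x)$ is concave and $C^2$, and

$$\nabla\gamma_l=-a_l(t_l(x)),\qquad\nabla^2\gamma_l=-J_lA_l^{-1}J_l^T,\tag{3.2}$$

where $A_l=\nabla_t^2s_l$ and $J_l=\mathrm da_l/\mathrm dt$ are evaluated at $t_l(x)$. Assume further:

(R2) $x^*$ is a regular solution, at $\epsilon=\epsilon^*$, of the reduced problem of minimizing $f(x)-\epsilon^Tx$ subject to $\gamma_l(x)\ge0$ for all $l$.

(R3) Every $x$ near $x^*$ with $\gamma_1(x)=\dots=\gamma_p(x)=0$ belongs to $K$.

For $\epsilon$ near $\epsilon^*$, the solution of the reduced problem lies in $K$. It is therefore $x(\epsilon)$, and (3.1) applies. We take the $T_l$ so small that $a_l\ne0$ on them.

Divide each $T_l$ with $d_l\ge1$ into congruent subcubes of side $h_l$, and take the cuts at their centers. Choose the sides so that each $h_l^{-d_l}$ is within constant factors of the total number $m_k$ of cuts. Give every cut the same weight $r_k$. We call the resulting $W_k$ a *grid barrier*. Normalizing the cuts as in (2.1) changes the weights only by bounded factors.

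**Theorem 3.1** (uniform convergence for grid barriers). *Assume* (R1)–(R3), *and let $d=\max_ld_l$ satisfy $1\le d\le2\alpha$. There is a ball $\Omega$ about $\epsilon^*$ with the following property. If*

$$m_kr_k\to0\quad\text{and}\quad m_k\kappa_d(r_k)\to\infty,\tag{3.3}$$

*then the grid barriers, from some index on, form a cutting scheme on $\Omega$, and $x_k\to x$ and $H_k\to H$ uniformly on $\Omega$.*

For any $m_k\to\infty$, the choice $r_k=1/(m_k\sqrt{\ln m_k})$ satisfies (3.3).

**Proof.** Choose a small closed ball $X$ about $x^*$ on which each $t_l(x)$ stays away from $\partial T_l$. Choose $\Omega$ so that $x(\epsilon)$ is regular and interior to $X$ for $\epsilon\in\bar\Omega$. By compactness it suffices to prove the assertions along an arbitrary subsequence with $\epsilon_k\to\epsilon$ in $\bar\Omega$. Write $m,r$ for $m_k,r_k$.

*Convergence of minimizers and multipliers.* Let $x_k$ minimize $W_k(\cdot,\epsilon_k)$ over the points of $X$ where all cuts are positive. The barrier term is at least $-Cmr$ there, and it is $O(mr)$ at any fixed interior point of $K$. The grids become dense. Thus every limit point of $\{x_k\}$ solves the convex reduced problem on $X$, and $x_k\to x(\epsilon)$. In particular, $x_k$ is eventually an unconstrained minimizer.

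The multipliers are $u_{lt}=r\,s_l(x_k,t)^{-\alpha}$. As in Lemma 2.2, the sums $U_l=\sum_tu_{lt}$ are bounded and $\sum_{l,t} u_{lt}s_l(x_k,t)\to0$. The grid points outside any fixed neighborhood of $t_l(x(\epsilon))$ contribute $O(mr)$ to $U_l$. Stationarity and linear independence therefore give $U_l\to u_l>0$, where $u_l$ is the multiplier of the reduced problem.

Put $\pi_{lt}=\alpha r\,s_l(x_k,t)^{-\alpha-1}$ and $\Pi_l=\sum_t\pi_{lt}$. Then

$$\nabla^2W_k=\nabla^2f+\sum_{l,t}\pi_{lt}\,a_l(t)a_l(t)^T.\tag{3.4}$$

By the Cauchy–Schwarz inequality, $\Pi_l\ge\alpha U_l^2/\sum_tu_{lt}s_l(x_k,t)\to\infty$.

*The slack dominates the mesh.* Fix $l$ with $d_l\ge1$, and drop it from the notation except in $d_l$. Put $s=s(x_k,t)$, $g=\gamma(x_k)$ and $z=t-t(x_k)$. Then

$$g+c|z|^2\le s\le g+C|z|^2.$$

We claim that $g/h^2\to+\infty$. Otherwise $g\le Mh^2$ along a subsequence, for some constant $M$. Since $s>0$ at the grid points,

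$$U\ge c'r\sum_t(h^2+|z|^2)^{-\alpha}.$$

If $d_l<2\alpha$, the nearest grid point alone contributes at least a constant times

$$rm^{2\alpha/d_l}=[m\kappa_{d_l}(r)]^{2\alpha/d_l}.$$

This tends to infinity because $\kappa_{d_l}\ge\kappa_d$ near zero. If $d_l=2\alpha$, the whole sum contributes at least a constant times

$$mr\ln m=mr\ln(1/r)+mr\ln(mr),$$

which also tends to infinity. Both cases contradict the boundedness of $U$.

*Summation by parts.* By the claim, $s$ is comparable to $g+|z|^2$ on $T$ and varies by a bounded factor on each subcube. With $q=\nabla_ts$, we have $|q|+|z|\le C\sqrt s$. For any $C^1$ function $\Phi$ with $|\nabla_t\Phi|\le Cs^{-j}$,

$$\Big|r\sum_t\Phi-rh^{-d_l}\int_T\Phi\Big|\le Chr\sum_ts^{-j}\le C\frac h{\sqrt g}\,r\sum_ts^{1/2-j}.$$

Apply this to $\Phi=\nabla_t(s^{-\alpha}z^T)$ with $j=\alpha+\frac12$, and to $\Phi=\nabla_ts^{-\alpha}$ with $j=\alpha+1$. In both cases the integral is a bounded boundary term, and $rh^{-d_l}=O(mr)\to0$. Also $r\sum s^{-\alpha-1/2}\le\sqrt{U\Pi}$. We obtain

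$$\sum_t\pi_t\,qz^T\to uI,\qquad\sum_t\pi_t\,q=o(\sqrt\Pi).\tag{3.5}$$

The sum $\sum\pi_t|z|^2$ is at most $CU$. Its part over $|z|\ge\rho$ is $O(mr)$ for each fixed $\rho>0$. Put $w=a(t)-a(t(x_k))$, and evaluate $A$ and $J$ at $x(\epsilon)$. Taylor's formula then gives

$$\sum_t\pi_t|q-Az|^2\to0,\qquad\sum_t\pi_t|w-Jz|^2\to0.$$

By (3.5) and the Cauchy–Schwarz inequality, $\sum\pi_tzz^T\to uA^{-1}$, and

$$\sum_t\pi_t\,ww^T\to uJA^{-1}J^T,\qquad\sum_t\pi_t\,w=o(\sqrt\Pi).$$

Let $\bar a=\Pi^{-1}\sum\pi_ta(t)$. Then $\bar a\to-\nabla\gamma(x(\epsilon))$, and by (3.2),

$$\sum_t\pi_t\,aa^T-\Pi\bar a\bar a^T=\sum_t\pi_t\,ww^T-\frac1\Pi\Big(\sum_t\pi_tw\Big)\Big(\sum_t\pi_tw\Big)^T\to-u\nabla^2\gamma(x(\epsilon)).$$

These two conclusions hold trivially when $d_l=0$.

*Inversion.* Equation (3.4) now reads

$$\nabla^2W_k=\nabla^2L+o(1)+\sum_l\Pi_l\bar a_l\bar a_l^T.$$

Choose invertible matrices $R_k$, with an invertible limit, such that $R_k^T\bar a_l$ is the $l$th coordinate vector. The last $n-p$ columns of the limit form a matrix $Z$ as in (3.1).

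The matrix $R_k^T\nabla^2W_kR_k$ is the sum of a convergent matrix and $\operatorname{diag}(\Pi_1,\dots,\Pi_p,0,\dots,0)$. Its lower right block tends to the positive definite matrix $Z^T\nabla^2L\,Z$. Block inversion shows that $\nabla^2W_k$ is eventually positive definite and that its inverse tends to (3.1). ∎

We can now answer the question in Fiacco's setting. Let $K$ be defined by finitely many inequalities $g_l\ge0$, with $f$ and the $-g_l$ convex and $C^3$. Let $x^*$ be a regular solution of $P(\epsilon^*)$ with binding constraints $g_1,\dots,g_p$, and let $\mathcal M$ be their common zero set near $x^*$. For $x\in\mathcal M$, let $d_l(x)$ be the rank of the quadratic form $\nabla^2g_l(x)$ on the tangent space of $\mathcal M$.

**Corollary 3.1** (the threshold at a regular solution). *Let $d=\max_ld_l(x^*)\ge1$. On a sufficiently small ball $\Omega$ about $\epsilon^*$:*

(a) *if a cutting scheme has $H_k\to H$ on a set of positive measure, then $d\le2\alpha$ and $\liminf m_k\kappa_d(r_k)>0$;*

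(b) *if $d\le2\alpha$ and each $d_l(x)$ is constant near $x^*$, then there are grids of tangent planes for which every choice of $r_k$ satisfying* (3.3) *gives $x_k\to x$ and $H_k\to H$ uniformly.*

**Proof.** (a) The solution is $C^2$ near $\epsilon^*$. The normals are the vectors $a=-\sum c_l\nabla g_l$ with $c_l\ge0$. Differentiating $g_l(x(\epsilon))=0$ twice and using (2.3) gives

$$B(\epsilon,a)=-\sum_lc_l\,H\,\nabla^2g_l\,H.$$

Each term is positive semidefinite, and the range of $H$ is the tangent space. So the rank is at least $d_l(x(\epsilon))$ whenever $c_l>0$. By linear independence and strict complementarity, every representation of $\nu(\epsilon)$ contains, for each $l$, a normal with $c_l>0$. Lower semicontinuity of rank gives $d(\epsilon)\ge d$ near $\epsilon^*$. Now apply Theorem 2.1 and Corollary 2.1.

(b) Since $\nabla^2g_l$ is semidefinite, the map $\nabla g_l:\mathcal M\to\mathbb R^n$ has constant rank $d_l$. Let $\xi_l(t)$, $t\in\mathbb R^{d_l}$, be a $C^3$ parametrization of a submanifold of $\mathcal M$ through $x^*$ that is transverse to the fibers of this map. Put

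$$s_l(x,t)=\nabla g_l(\xi_l(t))^T(x-\xi_l(t)).$$

These cuts are nonnegative on $K$ by concavity. Taylor's formula gives

$$s_l(x^*,t)=-\tfrac12(\xi_l(t)-x^*)^T\nabla^2g_l(x^*)(\xi_l(t)-x^*)+o(|t|^2),$$

and (R1) follows.

By the rank theorem, each $x\in\mathcal M$ near $x^*$ satisfies $\nabla g_l(x)=\nabla g_l(\xi_l(t))$ for some small $t$. The gradient inequalities at $x$ and at $\xi_l(t)$ then force $s_l(x,t)=0$. Hence $\gamma_l=0$ and $\nabla\gamma_l=\nabla g_l$ on $\mathcal M$. The Hessians of $\gamma_l$ and $g_l$ consequently agree on the tangent space, which proves (R2).

The common zero set of the $\gamma_l$ is a manifold that contains $\mathcal M$ and has the same dimension. The two coincide near $x^*$, which proves (R3). Theorem 3.1 applies. ∎

## 4. Examples and extensions

**Example 1** (the ball). Let $K$ be the unit ball in $\mathbb R^n$, $n\ge2$, and let $f=0$. Then $x(\epsilon)=\epsilon/|\epsilon|$ and $d=n-1$. By Corollary 3.1, convergent estimates exist near a given $\epsilon^*\ne0$ if and only if $n\le2\alpha+1$.

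Above this dimension, evenly spread cuts lose all of the sensitivity.

**Proposition 4.1** (collapse of the estimate). *In Example 1, let $n>2\alpha+1$. Take the cuts $1-a_i^Tx\ge0$, where $\{a_i\}$ is a maximal $h$-separated subset of the unit sphere, with $m$ elements. Give each cut the weight $r$. If $h\to0$ and $mr\to0$, then $H_k\to0$ in measure on every compact set $\Omega'$ not containing the origin.*

**Proof.** The number $m$ is comparable to $h^{1-n}$. The polytope contains $K$ and lies in the ball of radius $1+h^2$. As in the proof of Theorem 3.1, $x_k\to x$ uniformly on $\Omega'$, and the sum of the multipliers is bounded there. Write $Q=H_k^{-1}=\sum\pi_ia_ia_i^T$, where

$$\pi_i=\alpha u_i/s_i=\alpha r^{-1/\alpha}u_i^{1+1/\alpha}\ge c\,r^{-1/\alpha}u_i^2.\tag{4.1}$$

The hypotheses imply $r^{1/\alpha}=o(h^2)$.

Let $\hat x=x_k/|x_k|$. Call a cut *near* if $|a_i-\hat x|\le4h$, and *far* otherwise. The number of near cuts is bounded. Since

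$$s_i=1-|x_k|+\tfrac12|x_k|\,|a_i-\hat x|^2,$$

the far cuts satisfy $s_i\ge|a_i-\hat x|^2/8$ for large $k$. Summing over dyadic annuli and using $n-1>2\alpha$ shows that their multipliers total $O(mr)$. By (2.4), some near cut, with normal $a_0$, has a multiplier bounded away from zero. Thus $Q\succeq c\,r^{-1/\alpha}a_0a_0^T$.

For far cuts we have $s_i\ge2h^2$ and $|a_i-a_0|^2\le32s_i$. Using $a_ia_i^T\preceq2a_0a_0^T+2|a_i-a_0|^2I$, their contribution to $Q$ satisfies

$$Q_{\rm far}\preceq Cmr\,(h^{-2}a_0a_0^T+I).$$

Fix $\eta>0$, and let $R=\{\epsilon\in\Omega':\eta\le\|H_k\|\le1/\eta\}$. On $R$ we have $Q\succeq\eta I$, so $Q_{\rm far}\preceq Q/2$ for large $k$. The substitution $\mathrm d\epsilon=\det Q\,\mathrm dx$ and the Cauchy–Binet formula give

$$|R|\le2^n\sum_J\int_{x_k(R)}(\det A_J)^2\prod_{i\in J}\pi_i\,\mathrm dx.\tag{4.2}$$

Here $J$ ranges over the $O(m)$ sets of $n$ linearly independent normals of diameter at most $8h$, and $A_J$ is the matrix of these normals.

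Let $\sigma_J$ be the least singular value of $A_J$. Since $A_J$ is within $O(h)$ of a matrix of rank one, $|\det A_J|\le Ch^{n-2}\sigma_J$. On $R$ we have $\sigma_J^2\min_{i\in J}\pi_i\le1/\eta$, so (4.1) gives

$$\min_{i\in J}u_i\le C_\eta\, r^{1/(2\alpha)}/\sigma_J.$$

The map $x\mapsto(u_i)_{i\in J}$ is injective, has Jacobian $|\det A_J|\prod_{i\in J}\pi_i$, and is bounded on $x_k(R)$. Each integral in (4.2) is therefore $O(h^{n-2}r^{1/(2\alpha)})$. Hence $|R|=O(r^{1/(2\alpha)}/h)\to0$.

Finally, $|x_k|\le2$, so the divergence theorem on a ball containing $\Omega'$ bounds $\int_{\Omega'}\operatorname{tr}H_k$. The subset of $\Omega'$ where $\|H_k\|>1/\eta$ thus has measure at most $C\eta$. Since $\eta$ is arbitrary, the result follows. ∎

**Example 2** (sharpness of the two-thirds law). Let $n\ge2$, $j=\lfloor2\alpha\rfloor$ and $f=0$. Let $K$ be a product of $\lceil n/(j+1)\rceil$ unit balls, each of dimension at most $j+1$, with dimensions summing to $n$. Corollary 3.1(b) applies at any $\epsilon^*$ whose blocks are all nonzero. Each ball contributes one null direction to $H$, so

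$$\operatorname{rank}H=n-\lceil n/(j+1)\rceil=\lfloor jn/(j+1)\rfloor.$$

The bound in Corollary 2.1(b) is therefore attained for all $n\ge2$ and $\alpha\ge1$.

**Example 3** (the semidefinite cone). Let $K$ be the cone of positive semidefinite matrices, and let $f(X)=\frac12\|X\|_F^2$. The solution $X(\epsilon)$ is the projection of the symmetric matrix $\epsilon$ onto $K$. Let $\epsilon^*$ be nonsingular and indefinite, with $\rho$ positive eigenvalues. *Convergent estimates exist near $\epsilon^*$ if and only if $\rho\le2\alpha$.*

To see this, write $\epsilon^*=\operatorname{diag}(X_{11}^*,-Y^*)$ in an eigenbasis, with $X_{11}^*$ and $Y^*$ positive definite. Near $\epsilon^*$ the projection is smooth and has rank $\rho$, so $X_{22}=X_{21}X_{11}^{-1}X_{12}$. The normals at $X(\epsilon^*)$ are the matrices $a=-\operatorname{diag}(0,Y)$ with $Y\succeq0$. By (2.3), $B(\epsilon^*,a)$ is the Hessian of $\operatorname{tr}(YX_{21}X_{11}^{-1}X_{12})$.

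The block $X_{12}$ vanishes at $\epsilon^*$. Its derivative is onto, as one sees by conjugating $\epsilon^*$ with rotations. Hence $\operatorname{rank}B=\rho\operatorname{rank}Y$, and the curvature rank is $\rho$. The same calculation applies at nearby $\epsilon$, so Corollary 2.1 gives necessity.

For sufficiency, choose vectors $y_l$ such that the matrices $y_ly_l^T$ form a basis of the symmetric matrices of their order and sum to $Y^*$. A suitable congruence applied to any such basis achieves this. Take

$$s_l(X,t)=(t,y_l)^TX(t,y_l),\qquad t\in\mathbb R^\rho.$$

Then $\gamma_l=y_l^T(X_{22}-X_{21}X_{11}^{-1}X_{12})y_l$. Conditions (R1)–(R3) hold, with all multipliers equal to 1, and Theorem 3.1 applies.

**Example 4** (additional variables). The obstruction depends on the formulation. Write the unit ball as the projection of the set

$$z_l\ge x_l^2\quad(l=1,\dots,n),\qquad\sum_lz_l\le1,$$

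and give $z$ zero cost. For $\epsilon$ off the coordinate axes, the solution is regular, with all multipliers equal to $|\epsilon|/2$. The ranks $d_l$ are locally constant and at most 1. Corollary 3.1(b) therefore gives convergent logarithmic estimates in every dimension. Lifting is known to reduce the number of cuts needed to approximate a ball [1]. Here it decides whether convergence is possible at all.

## 5. Computational implications

For a fixed regular problem, the error of Fiacco's estimate vanishes as $r\to0$. For a polyhedral model of a curved problem, $r$ must instead be kept large enough relative to the number of cuts. In the setting of Corollary 3.1, the logarithmic barrier behaves as follows.

- For $d=1$, the threshold for $r$ is of order $m^{-2}$.
- For $d=2$, it is of order $1/(m\ln m)$. Along any scheme whose estimates converge on a set of positive measure, a duality gap $\omega=mr$ eventually requires $m\ge e^{c/\omega}$ cuts, for some $c>0$.
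- For $d\ge3$, no choice works.

When the ranks are constant, a barrier with $\alpha>d/2$ restores convergence, with a threshold of order $m^{-2\alpha/d}$.

The negative results concern cuts chosen independently of $\epsilon$, and they hold for almost every $\epsilon$. They do not exclude cuts tailored to one cost vector. We have not determined what happens when $m_k\kappa_d(r_k)$ has a finite positive limit, nor whether $d(\epsilon)\le2\alpha$ is sufficient for an arbitrary convex set.

## 6. A note on related results

The integral of $|t|^{-2\alpha}$ over a $d$-dimensional ball diverges exactly when $d\le2\alpha$. This fact has a well-known role for barriers integrated against a *fixed* measure, where it governs whether the minimizer must stay in the interior. The distinction between two and three dimensions appears in maximum entropy spectral estimation [6, 9], and Zhu and Zorzi [14] use power barriers to overcome it.

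Our threshold comes from the same integral. In Theorem 2.1, however, there is no index set or reference measure, and every minimizer is interior. The cuts and weights may be singular and may vary on many scales. The quadratic growth of the slacks must be deduced from the convergence of the estimates, and the relevant dimension is determined by the problem itself. The maximal function argument in Lemma 2.3 adapts the standard method of Lipschitz approximation [3, Section 6.6].

That a polyhedral model hides the Hessian of the support function is familiar in differentiable collision detection. Montaut et al. [7] estimate this Hessian by randomized smoothing. Such estimates are not of the form (2.1) and are not restricted by our results.

## References

[1] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone", *Mathematics of Operations Research* 26 (2001) 193–205.

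[2] L. Caravenna and S. Daneri, "The disintegration of the Lebesgue measure on the faces of a convex function", *Journal of Functional Analysis* 258 (2010) 3604–3661.

[3] L.C. Evans and R.F. Gariepy, *Measure theory and fine properties of functions* (CRC Press, Boca Raton, 1992).

[4] A.V. Fiacco, "Sensitivity analysis for nonlinear programming using penalty methods", *Mathematical Programming* 10 (1976) 287–311.

[5] R. Hettich and K.O. Kortanek, "Semi-infinite programming: theory, methods, and applications", *SIAM Review* 35 (1993) 380–429.

[6] S.W. Lang and J.H. McClellan, "Multidimensional MEM spectral estimation", *IEEE Transactions on Acoustics, Speech, and Signal Processing* 30 (1982) 880–887.

[7] L. Montaut et al., "Differentiable collision detection: a randomized smoothing approach", arXiv:2209.09012 (2022).

[8] F. Pacaud, "Sensitivity analysis for parametric nonlinear programming: a tutorial", arXiv:2504.15851 (2025).

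[9] A. Ringh, J. Karlsson and A. Lindquist, "Multidimensional rational covariance extension with applications to spectral estimation and image compression", *SIAM Journal on Control and Optimization* 54 (2016) 1950–1982.

[10] S. Schechtman, "The gradient's limit of a definable family of functions admits a variational stratification", arXiv:2402.08272 (2024).

[11] G. Still, "Discretization in semi-infinite programming: the rate of convergence", *Mathematical Programming* 91 (2001) 53–69.

[12] M.J. Todd, "Interior-point algorithms for semi-infinite programming", *Mathematical Programming* 65 (1994) 217–245.

[13] L. Tunçel and M.J. Todd, "Asymptotic behavior of interior-point methods: a view from semi-infinite programming", *Mathematics of Operations Research* 21 (1996) 354–381.

[14] B. Zhu and M. Zorzi, "A well-posed multidimensional rational covariance and generalized cepstral extension problem", arXiv:2110.06425 (2021).

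[15] G. Zoutendijk, "Nonlinear programming: a numerical survey", *SIAM Journal on Control* 4 (1966) 194–210.
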